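# Tight lower bounds for estimating entropy, without a CLT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant constructed two distributions, nearly uniform on $n$ and on $n/2$ elements, that no tester can tell apart from a small constant times $n/\log n$ samples. This gives the tight lower bound for estimating entropy and support size. We give a short, self-contained proof of their theorem, with two fixed distributions, the same relative earthmover bound, and the same number of samples.

The proof rests on one inequality. If the probabilities used to match moments are proportional to the perfect squares, then the expected number of elements seen $j$ times decays geometrically in $j$. This decay controls the unmatched moments. It also makes the fingerprint close to a vector of independent Poisson variables, so that matching expectations suffices. We use no central limit theorem, orthogonal polynomials, or approximation theory.

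## 1 Introduction

How much can a sample reveal about the elements that it misses? The main theorem of Valiant and Valiant [7, Theorem 1] sets a sharp limit. With fewer than about $n/\log n$ samples, a distribution that is nearly uniform on $n$ elements can pass for one that is nearly uniform on $n/2$. The theorem therefore gives a lower bound for every symmetric property that is suitably continuous and separates these two uniform distributions.

The original proof matches the expected fingerprints of two distributions built from the zeros of a Laguerre polynomial. Most of the work lies in passing from expectations to statistical distance. That step uses two new multivariate central limit theorems, a "fattening" of the distributions, and a comparison of covariance matrices through Hermite polynomials.

We show that this machinery can be dropped. We replace the Laguerre zeros by $1,4,9,\dots$, which turns the weights of the construction into binomial coefficients, up to a simple factor. One summation by parts then shows that each entry of the expected fingerprint is at most $1/30$ of the one before. This is what Poisson approximation needs, because its error is controlled by the ratios of the $2j$th expectation to the $j$th. A product of Poisson distributions is determined by its means, so there are no covariances to compare.

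### 1.1 Related Work

Nearly linear lower bounds were proved by Raskhodnikova *et al.* [4] and by P. Valiant [8]. The latter already approximated fingerprints by independent Poisson variables, using a theorem of Roos [5], and obtained $n/2^{\Theta(\sqrt{\log n})}$. Our proof shows that this older approach reaches the tight bound. From [7] we keep the template of the construction: two small nodes carrying most of the mass, Lagrange interpolation weights, and an exponential tilt.

The standard simpler route to $\Omega(n/\log n)$ is due to Wu and Yang [10, 11]; see also Jiao *et al.* [3], and Canonne [1] for an exposition of moment matching. It compares two *random* distributions with independent entries. Its ingredients are duality with best polynomial approximation, an estimate of the approximation error, a bound on the distance between Poisson mixtures, and a concentration argument. Closeness of two mixtures does not by itself give a close pair of components, so this route does not directly give the theorem of [7]. For the sample complexity bound alone, our argument is shorter still (Remark 14).

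The closest construction to ours is that of Wang [9]. He puts Lagrange weights on the squares and a few small nodes to prove lower bounds for Rényi entropy, within the framework of Wu and Yang. Such weights appear earlier in Špalek's dual polynomial for OR [6], which builds on ideas of Buhrman and Szegedy. Fact 8 is essentially the computation in those papers.

Proposition 7 is a bound of the same type as Roos's. Its proof is a multivariate form of the Charlier–Parseval argument of Zacharovas and Hwang [12]. Han and Niles-Weed [2] prove related bounds for permutation mixtures.

Our contribution is the decay inequality of Lemma 11 and its use to make Poisson approximation work at the tight sample size. We know of no earlier proof of the two-distribution theorem that avoids a central limit theorem.

### 1.2 Outline

Section 2 proves the Poisson approximation, and Section 3 proves the main theorem. Appendix A, which the theorem does not need, reduces the statistical distance from $1/4$ to $o(1)$.

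### 1.3 Definitions and Examples

Logarithms are natural. We write $H(p)$ and $S(p)$ for the entropy and support size of $p$, and $D_{tv}$ for statistical distance. The Poisson distribution $Poi(\lambda)$ gives $j$ the probability $poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$.

**Definition 1.** The *fingerprint* of a sample is the vector whose $j$th entry, for $j\ge1$, counts the elements that appear exactly $j$ times.

**Definition 2.** Associate with a distribution $p$ the measure that places mass $p(i)$ at the point $p(i)$, for each $i$. The *relative earthmover distance* $R(p,q)$ is the least cost of transporting the measure of $p$ to that of $q$, when moving unit mass from $x$ to $y$ costs $|\log(x/y)|$.

**Fact 3.** *We have $|H(p)-H(q)|\le R(p,q)$. If all nonzero probabilities of $p$ and $q$ are at least $1/n$, then $|S(p)-S(q)|\le nR(p,q)$.*

*Proof.* $H$ and $S$ are the integrals of $\log(1/x)$ and $1/x$ against the associated measure. As functions of $\log x$, the first is $1$-Lipschitz, and the second is $n$-Lipschitz for $x\ge1/n$. □

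**Example 4.** The sample $(5,2,5,7,5,1)$ has fingerprint $(3,0,1,0,\dots)$. The uniform distributions on $2n$ and on $n$ elements are at relative earthmover distance $\log2$.

#### 1.3.1 Property Testers

As in [7], a tester sees only the fingerprint. Equivalently, it is an arbitrary algorithm, and the domain is randomly relabeled before sampling. Two distributions are *indistinguishable from $k$ samples* if their $k$-sample fingerprints have statistical distance less than $1/3$. No tester is then correct on both with probability $2/3$.

If the sample size is drawn from $Poi(K)$, the elements $i$ appear independently, $Poi(Kp(i))$ times each. The next fact returns us to a fixed sample size.

**Fact 5.** *Suppose that samples from $p^+$ and $p^-$, of independently chosen random sizes $N^+$ and $N^-$, have fingerprints at statistical distance $\delta$. Then the $k$-sample fingerprints have distance at most $\delta+\Pr[N^+<k]+\Pr[N^-<k]$.*

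*Proof.* Given a fingerprint, form a multiset having that fingerprint, keep $k$ random members, and output their fingerprint. This procedure does not depend on the distribution. Conditioned on any sample size of at least $k$, its output is distributed as a $k$-sample fingerprint. □

#### 1.3.2 Generalized Multinomial Distributions

**Definition 6.** Let $\rho$ be a nonnegative matrix with $m$ columns, whose rows $\rho_i$ have sums at most $1$. The *generalized multinomial distribution* $M^\rho$ is the law of a sum of independent vectors in $\mathbb Z^m$, one per row. The $i$th vector equals the $j$th basis vector with probability $\rho_{ij}$, and is zero with the remaining probability.

Under Poisson sampling, the first $m$ entries of the fingerprint have this form, with $\rho_{ij}=poi(Kp(i),j)$.

## 2 A Multivariate Poisson Approximation

We compare $M^\rho$ with a product of Poisson distributions. The means may differ slightly, which will absorb rounding errors later.

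**Proposition 7.** *Let $M^\rho$ have mean $\nu=\sum_i\rho_i$, and let $Q=Poi(\mu_1)\times\dots\times Poi(\mu_m)$ with all $\mu_j>0$. Put*
$$\tau=\sum_{i,j}\frac{\rho_{ij}^2}{\mu_j},\qquad \eta=\sum_j\frac{(\nu_j-\mu_j)^2}{\mu_j}.$$
*If $\tau<1/2$, then*
$$4D_{tv}(M^\rho,Q)^2\le \frac{e^{2\eta}}{\sqrt{1-2\tau}}-1.$$

*Proof.* Write $P=M^\rho$ and $J=\sum_fP(f)^2/Q(f)$. By Cauchy–Schwarz, $4D_{tv}(P,Q)^2\le J-1$. The generating function of $P$ is the polynomial
$$G(z)=\sum_fP(f)z^f=\prod_i\bigl(1+\rho_i\cdot(z-\mathbf 1)\bigr).$$

Let $Z_1,\dots,Z_m$ be independent complex Gaussians with densities $\frac{\mu_j}{\pi}e^{-\mu_j|z|^2}$. Polar coordinates show that the monomials $Z^f$ are orthogonal, with $E|Z^f|^2=\prod_j f_j!/\mu_j^{f_j}$. Hence
$$J=e^{\sum_j\mu_j}\,E|G(Z)|^2=E\left[|G(\mathbf 1+Z)|^2e^{-2\operatorname{Re}\,\mu\cdot Z}\right].$$
The second equality is the substitution $z\to\mathbf 1+z$ in the Gaussian integral. Since $|1+y|^2=1+2\operatorname{Re}y+|y|^2\le e^{2\operatorname{Re}y+|y|^2}$, we get
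$$J\le E\exp\Bigl(2\operatorname{Re}\,(\nu-\mu)\cdot Z+\sum_i|\rho_i\cdot Z|^2\Bigr).\tag{1}$$

The variable $\operatorname{Re}\,(\nu-\mu)\cdot Z$ is a centered Gaussian of variance $\eta/2$, so $Ee^{4\operatorname{Re}\,(\nu-\mu)\cdot Z}=e^{4\eta}$.

Also $|\rho_i\cdot Z|^2=t_iY_i$, where $t_i=\sum_j\rho_{ij}^2/\mu_j$ and $Y_i$ is exponential with mean $1$. The $t_i$ sum to $\tau$, so by convexity
$$Ee^{2\sum_it_iY_i}\le\sum_i\frac{t_i}{\tau}\,Ee^{2\tau Y_i}=\frac1{1-2\tau}.$$
Applying Cauchy–Schwarz to (1) finishes the proof. □

## 3 Lower Bounds for Property Estimation

We prove the theorem for any ratio $r$ between the two support sizes. The case $r=2$ is that of [7].

**Theorem 1.** *Fix $r>1$ and $0<\phi\le\frac1{2r}$. For all large $n$ there are distributions $p^+,p^-$ on $[n]$, with all nonzero probabilities at least $1/n$, that are indistinguishable from $k=\lfloor\frac{\phi}{32}\cdot\frac n{\log n}\rfloor$ samples. They lie within relative earthmover distance $O(r\phi|\log\phi|)$ of the uniform distributions on $n$ and $\lfloor n/r\rfloor$ elements respectively, where the implied constant is absolute.*

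*Consequently, for each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$, some pair on $[n]$ with all nonzero probabilities at least $1/n$ satisfies:*

1. *$H(p^+)-H(p^-)\ge\epsilon$;*
2. *$S(p^+)-S(p^-)\ge\epsilon n$, provided $\epsilon<1$;*
3. *$p^+$ and $p^-$ are indistinguishable from $\lfloor c_\epsilon n/\log n\rfloor$ samples.*

The proviso in item 2 is necessary, since support sizes lie between $1$ and $n$. In [7], item 3 is written with $O\bigl(\frac{n}{\epsilon|\log\epsilon|\log n}\bigr)$ samples, for constant $\epsilon$. The implied constant there must depend on $\epsilon$, because $O\bigl(\frac n{\log n}\log^2\frac1\epsilon\bigr)$ samples distinguish any such pair satisfying item 2 when $\epsilon$ is small [11, Theorem 2]. Read this way, it is the statement above. For entropy alone, Corollary 13 gives the factor $1/\epsilon$ with an absolute constant.

From now on $n\to\infty$ with $r,\phi$ fixed. Implied constants may depend on $r,\phi$ unless called absolute. Set
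$$a=\phi,\qquad b=r\phi\le\tfrac12,\qquad m=\lceil\tfrac12\log n\rceil,\qquad X=\{a,\,b,\,1,\,4,\,9,\dots,m^2\}.$$
Split $X$ alternately: $X^+$ consists of $a$ and the odd squares, and $X^-$ of $b$ and the even squares. Give $x\in X$ the weight
$$u_x=\frac{(m!)^2}{\prod_{y\in X\setminus\{x\}}|x-y|},$$
and let $u_{(m+1)^2}=0$.

**Fact 8.** *For integers $0\le\ell\le m$ and $1\le s\le m$:*

1. *$\sum_{x\in X^+}u_xx^\ell=\sum_{x\in X^-}u_xx^\ell$;*
2. *$1/b\le u_a\le u_b\le6/(b-a)$;*
3. *$4^{-m}/m^2\le u_{s^2}\le 8s^{-2}e^{-s^2/(2m)}$;*
4. *$u_{(s+1)^2}\le(1-s/m)\,u_{s^2}$.*

*Proof.* Interpolate $t^\ell$ at the $m+2$ points of $X$ by Lagrange's formula. The coefficient of $t^{m+1}$ gives $\sum_x x^\ell/\prod_{y\ne x}(x-y)=0$. The denominators alternate in sign, which proves part 1.

For $x\in\{a,b\}$ we have $1/u_x=(b-a)\prod_{t=1}^m(1-x/t^2)$. The product decreases with $x$ and lies between $1-\pi^2/12>1/6$ and $1$. This proves part 2.

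Factoring $t^2-s^2=(t-s)(t+s)$ gives
$$u_{s^2}=\frac{2s^2}{(s^2-a)(s^2-b)}\,B_s,\qquad B_s=\frac{(m!)^2}{(m-s)!\,(m+s)!}=\prod_{i=1}^s\Bigl(1-\frac s{m+i}\Bigr).$$
The factor in front of $B_s$ decreases with $s$ and lies between $2/s^2$ and $8/s^2$. Moreover $4^{-m}\le B_m\le B_s\le e^{-s^2/(2m)}$, and $B_{s+1}/B_s=\frac{m-s}{m+s+1}$ for $s<m$. Parts 3 and 4 follow. □

In the construction, $w_x$ is the intended number of elements of type $x$, and $\lambda_x$ is the expected number of times each one is seen.

**Definition 9.** Let
$$\lambda_x=\frac{x}{60m},\qquad K=n\lambda_a,\qquad w_x=C\,\frac{u_xe^{\lambda_x}}{\lambda_x},$$
where $C$ is chosen so that $\sum_{x\in X^+}w_x\lambda_x=K$. Put $K^\pm=\sum_{x\in X^\pm}\lfloor w_x\rfloor\lambda_x$. For each $x\in X^\pm$, the distribution $p^\pm$ has $\lfloor w_x\rfloor$ elements *of type $x$*, each of probability $\lambda_x/K^\pm$.

By Fact 8, $u_{s^2}e^{\lambda_{s^2}}\le8/s^2$, and so $K/C=\sum_{x\in X^+}u_xe^{\lambda_x}$ lies between $1/b$ and $O(1)$. Since $4^m\le4n^{0.7}$, for large $n$ we have
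$$C\le bK,\qquad w_x=\Omega(n4^{-m}/m^4)\ge n^{1/4}\quad\text{for all }x\in X.\tag{2}$$

**Lemma 10.** *We have $K^\pm=(1+o(1))K$. For large $n$, all nonzero probabilities of $p^\pm$ are at least $1/n$, and $p^+,p^-$ satisfy the earthmover bounds of Theorem 1.*

*Proof.* By Fact 8(1) with $\ell=0$, the two sums $\sum_{x\in X^\pm}w_x\lambda_x$ differ by at most $C\sum_{x\in X}u_x(e^{\lambda_x}-1)$. This is $o(K)$, because each term of the last sum tends to zero and the term for $s^2$ is at most $8/s^2$. By (2), rounding has relative effect $o(1)$. Hence $K^\pm=(1+o(1))K$.

The smallest probability of $p^+$ is $\lambda_a/K^+=(1+o(1))/n$, and it is at least $1/n$ because $K^+\le K$. The smallest probability of $p^-$ is $\lambda_b/K^-=(1+o(1))r/n\ge1/n$.

In each distribution, move all the mass to the smallest probability. Type $s^2$ has total mass at most $8C/(s^2K^\pm)\le9b/s^2$, so the cost is at most
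$$\sum_{s\ge1}\frac{9b}{s^2}\log\frac{s^2}{a}=O(b|\log a|),$$
with an absolute constant. Moving from there to $1/n$, or to $1/\lfloor n/r\rfloor$, costs $o(1)$. □

We turn to the expected fingerprints before rounding. For $j\ge1$ let
$$\mu_j^\pm=\sum_{x\in X^\pm}w_x\,poi(\lambda_x,j)=\frac C{j!}\sum_{x\in X^\pm}u_x\lambda_x^{j-1},\qquad\mu_j=\frac{\mu_j^++\mu_j^-}2.$$
The next lemma is the key step. Its proof imitates the integration by parts that gives the moments of a Gaussian.

**Lemma 11.** *We have $\mu_j^+=\mu_j^-$ for $1\le j\le m$. Moreover $\mu_2\le\mu_1/120$, and $\mu_{j+1}\le\mu_j/30$ for all $j\ge1$.*

*Proof.* The first claim is Fact 8(1). For any integer $\ell\ge0$, Fact 8(4) and summation by parts give
$$\begin{aligned}
\frac1m\sum_{s=1}^mu_{s^2}\,s^{2\ell+2}&\le\sum_{s=1}^m\bigl(u_{s^2}-u_{(s+1)^2}\bigr)s^{2\ell+1}\\
&=\sum_{s=1}^mu_{s^2}\bigl(s^{2\ell+1}-(s-1)^{2\ell+1}\bigr)\le(2\ell+1)\sum_{s=1}^mu_{s^2}\,s^{2\ell}.
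\end{aligned}$$
Since $a,b\le m$, we may include these two nodes to obtain
$$\sum_{x\in X}u_xx^{\ell+1}\le(2\ell+1)\,m\sum_{x\in X}u_xx^\ell.$$
For $\ell=j-1$, this says that $\mu_{j+1}\le\frac{2j-1}{60(j+1)}\,\mu_j$. □

**Proposition 12.** *For large $n$, the $k$-sample fingerprints of $p^+$ and $p^-$ have statistical distance at most $1/4$.*

*Proof.* Draw $Poi(K^\pm)$ samples from $p^\pm$, so that each element of type $x$ independently appears $Poi(\lambda_x)$ times. We have $\mu_1=\mu_1^+\le K\le n$ and $30^m\ge n^{3/2}$. By Lemma 11, the probability that some element appears more than $m$ times is at most
$$\sum_{j>m}2\mu_j=O(n\,30^{-m})=o(1).$$
It therefore suffices to compare the first $m$ fingerprint entries. We apply Proposition 7 to each of the two distributions, with the same $Q=\prod_{j\le m}Poi(\mu_j)$.

The discrepancy in the means comes only from rounding. For $j\le m$, Cauchy–Schwarz gives
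$$(\nu_j-\mu_j)^2\le\Bigl(\sum_{x\in X^\pm}poi(\lambda_x,j)\Bigr)^2\le\mu_j\sum_{x\in X^\pm}\frac{poi(\lambda_x,j)}{w_x}.$$
Thus $\eta\le\sum_x1/w_x=o(1)$, by (2).

To bound $\tau$, note that $poi(\lambda,j)^2\le\binom{2j}{j}poi(\lambda,2j)\le\frac12\,4^j\,poi(\lambda,2j)$ for $j\ge1$. Summing over the elements gives $\sum_i\rho_{ij}^2\le\frac12\,4^j\mu_{2j}^\pm\le4^j\mu_{2j}$. By Lemma 11,
$$\tau\le\sum_{j=1}^m4^j\,\frac{\mu_{2j}}{\mu_j}\le\frac4{120}+\sum_{j\ge2}\Bigl(\frac4{30}\Bigr)^j=\frac7{130}.\tag{3}$$

Since $(1-14/130)^{-1/2}<1.06$, for large $n$ each truncated fingerprint is within $\frac12\sqrt{0.06}$ of $Q$. The two are thus within $\sqrt{0.06}<0.245$ of each other.

Finally, $K^\pm/k\to32/30$, so $\Pr[Poi(K^\pm)<k]=o(1)$ by Chebyshev's inequality. Fact 5 completes the proof. □

*Proof of Theorem 1.* The first part is Lemma 10 together with Proposition 12. The lower bound of $1/n$ on the probabilities ensures that both supports fit in $[n]$. By Fact 3,
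$$H(p^+)-H(p^-)\ge\log r-O(r\phi|\log\phi|),\qquad\frac{S(p^+)-S(p^-)}n\ge1-\frac1r-O(r\phi|\log\phi|),$$
with absolute constants. For the second part, choose $r$ so that $\log r>\epsilon$ and, if $\epsilon<1$, also $1-1/r>\epsilon$. Then choose $\phi$ small enough, and take $c_\epsilon=\phi/32$. □

The standard device of adding one heavy element (compare [10]) gives the dependence on $\epsilon$ for entropy. Here we do not impose a lower bound on the probabilities.

**Corollary 13.** *There is an absolute constant $c>0$ such that, for all large $n$ and all $\epsilon\in(0,1]$, some two distributions on $[n]$ have entropies differing by at least $\epsilon$ and are indistinguishable from $\lfloor cn/(\epsilon\log n)\rfloor$ samples.*

*Proof.* Take $p^\pm$ as above on $[n-1]$, with entropy gap at least $1$ and fingerprint distance at most $1/4$ for $k=\Omega(n/\log n)$ samples. Let $q^\pm$ consist of $\epsilon p^\pm$ together with mass $1-\epsilon$ on the element $n$. The entropy gap is multiplied by exactly $\epsilon$.

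Among $\lfloor k/(2\epsilon)\rfloor$ samples from $q^\pm$, the number drawn from $p^\pm$ has the same binomial law in both cases. By Chebyshev's inequality it exceeds $k$ with probability $O(1/k)$. Outside this event, the fingerprint can be simulated from a $k$-sample fingerprint of $p^\pm$, as in Fact 5. The distance is therefore at most $1/4+o(1)$. □

**Remark 14.** If one wants only the $\Omega(n/\log n)$ bound, with random hard instances as in [10, 11], then Section 2 can be skipped. Draw the number of elements of each type $x$ independently from $Poi(w_x)$, and let each appear $Poi(\lambda_x)$ times. The fingerprint entries are then exactly independent, with laws $Poi(\mu_j^\pm)$. Lemma 11 alone gives distance $o(1)$, and the subsampling of Fact 5 still applies. By (2) and Chebyshev's inequality, with probability $1-o(1)$ every type has $(1+o(1))w_x$ elements. Lemma 10 then holds with $(1-o(1))/n$ as the lower bound on the probabilities.

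## A Vanishing Statistical Distance

On the way to their theorem, Valiant and Valiant show that the statistical distance tends to zero [7, Proposition 19]. We recover this by adding one common group of elements to both distributions, in the spirit of their fattening.

**Proposition 15.** *The pair in the first part of Theorem 1 can be chosen so that the $k$-sample fingerprints have statistical distance $o(1)$.*

*Proof.* Let $\gamma=1/\log^2m$. In Definition 9, multiply every $w_x$ by $1-\gamma$, and add to both sides a new type $*$ with $\lambda_*=\gamma$ and $w_*=K$. The sum of $w_x\lambda_x$ on the positive side is still $K$, and (2) still holds.

The new type has mass $O(\gamma)$, and $\lambda_b\le\lambda_*=O(m\lambda_a)$ for large $n$. It adds $O(\gamma\log m)=o(1)$ to the earthmover cost, so Lemma 10 continues to hold.

The expected fingerprints become
$$\tilde\mu_j^\pm=(1-\gamma)\mu_j^\pm+K\,poi(\gamma,j),$$
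with average $\tilde\mu_j$. These satisfy Lemma 11 once $\gamma\le1/60$. The proof of Proposition 12 therefore applies, and it remains to show that now $\tau\to0$.

By Fact 8 and (2),
$$\mu_2=\frac C4\sum_{x\in X}u_x\lambda_x=O\Bigl(\frac Km\Bigl(1+\sum_{s\ge1}e^{-s^2/(2m)}\Bigr)\Bigr)=O\Bigl(\frac K{\sqrt m}\Bigr).$$
Hence, for each fixed $j\ge1$,
$$\frac{\tilde\mu_{2j}}{\tilde\mu_j}\le\frac{\mu_2+K\,poi(\gamma,2j)}{K\,poi(\gamma,j)}=O_j\bigl(m^{-1/2}\gamma^{-j}+\gamma^j\bigr)\longrightarrow0.$$
As in (3), $\tau\le\sum_j4^j\tilde\mu_{2j}/\tilde\mu_j$, and the $j$th term is at most $(4/30)^j$. Dominated convergence gives $\tau\to0$. □
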